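\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{dfn}[theorem]{Definition}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EU}{E_{\mathrm{U}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}

\title{Error Exponents for Unrestricted DNA Storage Codes \\ with a Variable Number of Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest error probability of DNA storage when the decoder chooses when to stop sequencing and no structure is imposed on the code. A codeword has $M$ molecules of length $L=\Theta(\log M)$, and the average coverage depth is constant. For every sequencing channel, including those with insertions and deletions, we show that the optimal exponent $E(R)$ on the scale $ML$ is at least $C-R$, where $C$ is the capacity. Our main result is a converse for all codes. Suppose that each read is off-target, i.e., comes from an independently drawn codeword, with probability at least $M^{-o(1)}$ and bounded away from one. Then $E(R)=C-R$ for every sequencing channel whenever $(1-e^{-\lambda})C\le R\le C$, where $\lambda$ is the on-target coverage depth. For erasure-type channels in this model, we determine $E(R)$ at all positive rates. Without off-target reads, we prove that $E(R)=C-R+O((C-R)^2)$ as $R\uparrow C$ for memoryless sequencing channels with positive transition probabilities.
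\end{abstract}

\section{Introduction}

The capacity of DNA storage has been studied at length \cite{survey,lenz,merhav,liu}, and attention has also turned to how fast the error probability can decay below capacity. Here DNA storage differs from ordinary channel coding. A pool of $M$ molecules of length $L=\Theta(\log M)$ contains $ML$ symbols, yet with a fixed number $\Theta(M)$ of reads the error probability decays only as $e^{-\Theta(M)}$ \cite{merhav,weinberger,ling}. With roughly this probability, the sample misses too many molecules.

Ling, Weinberger, and Scarlett \cite{variable} showed that this obstacle disappears if the decoder may decide when to stop. They considered index-based concatenated codes with hard inner decisions, where each read is corrupted adversarially with probability $p=o(1)$. They obtained an error probability of $p^{\Theta(M)}$, and proved that their exponent is optimal within this class for a range of parameters. They also asked what happens under random errors, and whether a variable number of reads can increase capacity.

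Those results concern one architecture, which in general cannot reach capacity because it decodes each read separately. This leaves open how reliable DNA storage with a variable number of reads can be when \emph{all} codes and decoders are allowed. We address that question, and find that at high rates each nat of storage given up buys one nat of reliability. This law is exact in the presence of random off-target reads. Without them, it holds to first order for memoryless channels with positive transition probabilities.

\subsection{Contributions}

The setup is given in Section \ref{sec:setup}. For now, let $E(R)$ be the optimal exponent at rate $R$, so that the best error probability is roughly $e^{-E(R)ML}$. Let $p$ be the probability that a read is off-target, and let $\lambda$ be the average number of on-target reads per molecule.
\begin{itemize}
\item For every sequencing channel, with or without off-target reads, we show that $E(R)\ge C-R$ (Theorem \ref{thm:ach}). Here $C$ is the capacity, which turns out to be the same for a fixed and a variable number of reads.
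\item When $p\ge M^{-o(1)}$, which includes constant $p$, we prove a converse for all positive rates, codes, decoders, and sequencing channels (Theorem \ref{thm:conv}). It gives $E(R)=C-R$ for $(1-e^{-\lambda})C\le R\le C$. For erasure-type channels it is tight at all positive rates (Corollary \ref{cor:exact}).
\item When $p=0$ and the sequencing channel is memoryless with positive transition probabilities, we show that $E(R)=C-R+O((C-R)^2)$ near capacity, with an explicit constant (Theorem \ref{thm:dmc}).
\end{itemize}
The following remarks place these results in the literature.
\begin{itemize}
\item To our knowledge, the only earlier converse for error exponents with a variable number of reads is that of \cite{variable}. It assumes index-based concatenated codes, deterministic decoding, and adversarial errors. We build on its central idea, namely that few messages can be singled out by a subset of reads carrying little information.
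\item Our stopping rule is Forney's \cite{forney}. The achievability of $C-R$ with stop feedback is classical for memoryless channels \cite{forney,ppv}. The standard converse there is Burnashev's \cite{burnashev}, which allows full feedback and is generally steeper than $C-R$.
\item The capacity with a fixed number of reads was found in \cite{lenz,merhav} for memoryless channels and sufficiently long molecules. For binary symmetric noise with each molecule read once, it was found for all logarithmic lengths in \cite{liu}. Our expression for $C$ is a by-product. It is single-letter for memoryless channels, but in general it is a limit of single-molecule optimizations that we do not evaluate.
\item Several tools are borrowed. The achievability proof uses the greedy algorithm for the Dilworth truncation of a submodular function \cite{fujishige}. The converse approximates read distributions by a small fixed family, as in channel resolvability \cite{han} and in \cite{liu}, through an exchangeability argument familiar from contrastive estimation \cite{oord}. The averaging step in the proof of Theorem \ref{thm:dmc} is in the spirit of the Elias bound.
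\end{itemize}

\section{Problem Setup} \label{sec:setup}

\subsection{Basic Notation}

Logarithms are natural, $[a]^+=\max\{a,0\}$, and $[k]=\{1,\dots,k\}$.
\begin{itemize}
\item A \emph{molecule} is a string in $\X^L$, where $2\le|\X|<\infty$. We write $n=ML$.
\item A \emph{code} of rate $R>0$ has a finite message set $\M$ with $|\M|\ge e^{Rn}$. It assigns to each $m\in\M$ a codeword of $M$ molecules $x_{m,1},\dots,x_{m,M}$, with repetitions allowed. The stored message is uniform on $\M$.
\item The \emph{sequencing channel} is an arbitrary channel $W$ from $\X^L$ to a countable set. No relation between the channels for different $L$ is assumed.
\end{itemize}

\subsection{Sampling, Sequencing, and Decoding}

With probability $1-p$ a read is \emph{on-target}, meaning that a uniformly chosen molecule of the stored codeword is passed through $W$. With probability $p$ it is \emph{off-target}, and the same is done with a codeword drawn afresh and uniformly from the code. Thus, given $m$, the reads are i.i.d.\ with law
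\begin{equation}
Q_m=(1-p)P_m+pJ,\qquad P_m(y)=\frac1M\sum_{i=1}^M W(y|x_{m,i}),\qquad J=\frac1{|\M|}\sum_{m\in\M}P_m .
\end{equation}
When $Q_m$ or $P_m$ is applied to a string of reads, it denotes the product over those reads.

The decoder knows the code, $W$, and $p$, and may be randomized. It sees the reads one at a time, stops after a random number $N$ of them, and outputs $\hat m$. The error probability is $P_e=\p(\hat m\ne m)$.

\subsection{Scaling of Parameters}

Fix $c>0$ and $\beta>0$. As $M\to\infty$, we assume that $L/\log M\to\beta$ and $p\to p_0\in[0,1)$, and we set $\lambda=(1-p_0)c$. Let $P_e^*(M,R)$ be the infimum of $P_e$ over all rate-$R$ codes and all decoders with $\E[N]\le cM$. The \emph{reliability function} is
\begin{equation}
E(R)=\limsup_{M\to\infty}\,-\frac1n\log P_e^*(M,R).
\end{equation}

\subsection{Discussion on Off-Target Reads}

The case $p=0$ is the standard sampling model of \cite{merhav}, with a stopping rule added. The case $p>0$ extends the random error model suggested in \cite[Sec.~II-F]{variable}, in which an error produces a random molecule of the inner code. A general code has no inner code, so we use a random molecule of the code itself. This describes an archive of many files that share one code, where some reads are attributed to the wrong file. Misassignment of this kind occurs at a small constant rate in multiplexed sequencing \cite{hopping}. For additive noise, we also cover off-target reads that are uniformly random strings (Section \ref{sec:pf_single}).

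\section{Main Results}

\subsection{The Exponent Function}

Our bounds are expressed through an experiment on one molecule.

\begin{dfn} \label{def:G}
Let $P$ be a distribution on $\X^L$. Draw $X\sim P$ and $K\sim\mathrm{Poisson}(\lambda)$ independently, and let $Y_1,\dots,Y_K$ be independent outputs of $W$ on input $X$. For nonempty $S\subseteq[K]$, set
\begin{equation}
\mu(y_S)=\sum_xP(x)\prod_{j\in S}W(y_j|x),\quad
\imath(S)=\log\frac{\prod_{j\in S}W(Y_j|X)}{\mu(Y_S)},\quad
v(S)=[\imath(S)-\log M]^+ .
\end{equation}
We write $\imath_j$ and $v_j$ when $S=\{j\}$. A \emph{grouping} $\F$ is a possibly empty family of disjoint nonempty sets of reads. For $\rho\ge0$, define
\begin{equation} \label{eq:AB}
A(\F)=\sum_{j\notin\bigcup\F}v_j,\qquad B(\F)=\sum_{S\in\F}v(S),\qquad G_\rho=\min_{\F}\{A(\F)+\rho B(\F)\}.
\end{equation}
Finally, let
\begin{equation}
E_0(\rho)=\limsup_{M\to\infty}\sup_P\frac{\E[G_\rho]}{L},\qquad C=E_0(1),\qquad \EU(R)=\sup_{\rho\ge0}\{E_0(\rho)-\rho R\}.
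\end{equation}
\end{dfn}

Informally, $v(S)$ is the information in a group of reads, after paying $\log M$ for the lack of order. A competing message must match the information $B(\F)$ in the grouped reads. It loses $A(\F)$ in log-likelihood by treating the remaining reads as off-target.

\begin{dfn}
The channel $W$ is \emph{erasure-type} if there is a function $f$ with $W(y|x)\in\{0,f(y)\}$ for all $x,y$. It is \emph{memoryless} if it consists of $L$ independent uses of a fixed channel $w$ with finite alphabets.
\end{dfn}

Erasure-type channels include noiseless sequencing, as well as any random pattern of erased letters or truncation that is independent of the molecule.

\subsection{Statement of Main Results}

\begin{theorem}[Achievability] \label{thm:ach}
For any sequencing channel, any $p\to p_0\in[0,1)$, and $0<R<C$, we have $E(R)\ge C-R$. If $W$ is erasure-type, then $E(R)\ge\EU(R)$.
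\end{theorem}

\begin{theorem}[Converse] \label{thm:conv}
For any sequencing channel, if $\log\frac1p=o(\log M)$, then $E(R)\le\EU(R)$ for all $R>0$. Even without this condition on $p$, we have $\liminf_M P_e^*(M,R)>0$ for all $R>C$.
\end{theorem}

Define the critical rate $\Rcr=\sup_{\rho>1}\frac{E_0(\rho)-C}{\rho-1}$.

\begin{cor}[Exact exponent] \label{cor:exact}
Suppose that $\log\frac1p=o(\log M)$. For any sequencing channel, $\Rcr\le(1-e^{-\lambda})C$, and
\begin{equation}
E(R)=C-R\qquad\text{for all positive }R\in[\Rcr,C].
\end{equation}
If $W$ is erasure-type, then $E(R)=\EU(R)$ for all $R>0$.
\end{cor}
\begin{proof}
An ungrouped read can be made into a group of its own. Hence $G_1$ is attained by a partition, and $G_\rho\le\rho G_1$, with equality for $\rho\le1$. It follows that $\EU(R)=C-R$ on $[\Rcr,C]$ and $\EU(R)=0$ for $R\ge C$. The two theorems then give the claims about $E(R)$.

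To bound $\Rcr$, let $g=\E[v_1\,|\,K=1]$. The empty grouping gives $\E[G_1]\le\lambda g$, so $\E[G_1;K=1]=\lambda e^{-\lambda}g\ge e^{-\lambda}\E[G_1]$. For $\rho\ge1$, we have $G_\rho=G_1$ when $K\le1$. Therefore $\E[G_\rho]\le\E[G_1]+(\rho-1)(1-e^{-\lambda})\E[G_1]$.
\end{proof}

A converse below capacity needs some source of confusion, since with $p=0$ and noiseless sequencing an indexed MDS code can be decoded with no error at all. Our next result shows that substitution noise is enough to force the same law to first order.

\begin{theorem}[No off-target reads] \label{thm:dmc}
Let $p=0$, and let $W$ be memoryless with $w(y|a)>0$ for all $a,y$. Set $\kappa=\max_{a,a',y}\frac{w(y|a)}{w(y|a')}$. If $0<C-R<\frac{e^{-c}C^2}{c\log|\X|}$, then
\begin{equation}
C-R\;\le\;E(R)\;\le\;C-R+\kappa\,c\,e^{c}\Big(1-\frac RC\Big)^2 .
\end{equation}
\end{theorem}

For memoryless channels, all of these quantities are single-letter. Let $I_d(q)$ be the mutual information between a letter with distribution $q$ and $d$ independent observations of it through $w$. Set $a_d(q)=[I_d(q)-1/\beta]^+$.

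\begin{prop} \label{prop:single}
If $W$ is memoryless and $\rho\ge1$, then the limit defining $E_0(\rho)$ exists, and
\begin{equation} \label{eq:single}
E_0(\rho)=\max_q\E\big[\min\{Ka_1(q),\,\rho\,a_K(q)\}\big],\qquad K\sim\mathrm{Poisson}(\lambda).
\end{equation}
\end{prop}

\subsection{Discussion and Examples}

\emph{Capacity.} The proof of Theorem \ref{thm:ach} also shows that $\liminf_MP_e=0$ is attainable for $R<C$ with a fixed number $\lfloor cM\rfloor$ of reads. By Theorem \ref{thm:conv}, $C$ is therefore the capacity in both settings, as anticipated in \cite[Sec.~II-E]{variable}. Subsequences are needed only because the channels for different $L$ are unrelated. When the limit defining $E_0$ exists, our proofs apply along all $M$.

\emph{Random versus adversarial errors.} For $p=o(1)$ with $p\ge M^{-o(1)}$, the optimal adversarial error probability $p^{\Theta(M)}$ found in \cite{variable} is $e^{-o(M\log M)}$. Random errors of the same frequency permit $e^{-\Theta(M\log M)}$, with an exponent that does not depend on $p$. For example, with noiseless sequencing,
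\begin{equation}
E(R)=\sup_{\rho\ge0}\Big\{\big[\log|\X|-\tfrac1\beta\big]^+\,\E[\min\{K,\rho\}]-\rho R\Big\}.
\end{equation}

\emph{Substitution noise.} For memoryless modulo-additive noise, the uniform $q$ maximizes every $I_d$. Differentiating \eqref{eq:single} at $\rho=1$ gives $\Rcr=\E[a_K;\,a_K<Ka_1]$. If $2I_1-I_2>1/\beta$, then
\begin{equation} \label{eq:known}
C=\E[I_K]-\frac{1-e^{-\lambda}}{\beta},\qquad \Rcr=C-\lambda e^{-\lambda}\Big(I_1-\frac1\beta\Big).
\end{equation}
The first expression is that of \cite{lenz,merhav}. The width $C-\Rcr$ is the information in the molecules that are read exactly once, and is the counterpart of the condition $\delta<ce^{-c}$ in \cite{variable}.

For shorter molecules, $C$ can be smaller than the expression in \eqref{eq:known}, and it vanishes when $I_1\le1/\beta$. This conflicts with the lower bound in \cite[Thm.~5]{merhav}, which is stated without a restriction of this kind. It agrees with the threshold for zero capacity in \cite[Thm.~2]{liu}. Our proofs use neither result.

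\section{Achievability Proof} \label{sec:ach}

Below, ``w.h.p.'' means with probability $1-o(1)$. We repeatedly use the fact that a nonnegative random variable with mean $o(n)$ is $o(n)$ w.h.p. We begin with some properties of Definition \ref{def:G} that are also needed for the converse. A superscript on $G_\rho$ indicates the distribution used to define $\mu$.

\begin{lemma} \label{lem:basic}
For fixed $\rho$ and bounded $\lambda$, the following hold uniformly in $P$.
\begin{itemize}
\item[(i)] We have $v(S)\le\log\frac1{P(X)}$, and the latter has mean at most $L\log|\X|$ and second moment $O(L^2)$. Moreover, $\E[G_\rho^2]=O(L^2)$ and $\E[G_\rho]\le\lambda L\log|\X|$. Replacing $\lambda$ by $\lambda'$ changes $\E[G_\rho]$ by at most $\rho|\lambda-\lambda'|L\log|\X|$.
\item[(ii)] If $P'\le aP$, then $G^P_\rho\le G^{P'}_\rho+(1+\rho)K\log a$ whenever $P'(X)>0$.
\item[(iii)] There are random variables $t,t'\ge0$ with $\E[Kt\,|\,X]=O(1)$ and $\E[Kt']=O(1)$ such that
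\begin{align}
\imath(S)&\le\imath(T)+t &&(\emptyset\ne S\subseteq T), \label{eq:mono}\\
\mu(Y_S)\mu(Y_T)&\le e^{t'}\mu(Y_{S\cup T})\mu(Y_{S\cap T}) &&(S\cap T\ne\emptyset). \label{eq:super}
\end{align}
\end{itemize}
\end{lemma}
\begin{proof}
(i) Use $\mu(Y_S)\ge P(X)\prod_{j\in S}W(Y_j|X)$ and $\p(P(X)<e^{-u}|\X|^{-L})\le e^{-u}$. A single group and the empty grouping give $G_\rho\le\min\{\rho,K\}\log\frac1{P(X)}$. The two Poisson laws are within total variation distance $|\lambda-\lambda'|$.

(ii) The measure $\mu'$ defined by $P'$ satisfies $\mu'\le a\mu$, and each grouping has at most $K$ terms in \eqref{eq:AB}.

(iii) Given $(X,K,Y_S)$, the mean of $e^{\imath(S)-\imath(T)}$ is at most $\sum_{y_{T\setminus S}}\mu(y_T)/\mu(y_S)=1$. Given $K$, the mean of $\frac{\mu(Y_S)\mu(Y_T)}{\mu(Y_{S\cup T})\mu(Y_{S\cap T})}$ is at most $\sum_{y_{S\cup T}}\frac{\mu(y_S)\mu(y_T)}{\mu(y_{S\cap T})}=1$. Let $e^t-1$ and $e^{t'}-1$ be the respective sums of these ratios over all admissible pairs $(S,T)$. By Jensen's inequality, $\E[t|X,K]$ and $\E[t'|K]$ are at most $\log(1+4^K)$.
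\end{proof}

We now prove Theorem \ref{thm:ach}. Let $\rho=1$, or let $\rho\ge1$ be arbitrary if $W$ is erasure-type. It suffices to show that $E(R)\ge E_0(\rho)-\rho R$ when the right-hand side is positive. Fix $\gamma$ with $0<\gamma<E_0(\rho)-\rho R$, and restrict $M$ to a subsequence attaining the limit superior in $E_0(\rho)$.

Take a near-optimal distribution $P_0$, and condition it on $\{x:P_0(x)\ge|\X|^{-2L}\}$ to obtain $P$. The discarded mass is at most $|\X|^{-L}$, so by Lemma \ref{lem:basic}(i)--(ii) and Cauchy--Schwarz, $\E[G_\rho]$ decreases by at most $O(1)$. We can then fix $c'<c$ and $\epsilon>0$ such that, with Poisson mean $(1-p)c'$ and for large $M$,
\begin{equation} \label{eq:choice}
\E[G_\rho]\ge(\gamma+\rho R+2\epsilon)L .
\end{equation}
The protocol is as follows.
\begin{itemize}
\item \underline{Codebook}: Draw $2\lceil e^{Rn}\rceil$ codewords with all molecules i.i.d.\ from $P$. Then delete a vanishing fraction of them, as specified below.
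\item \underline{Decoding}: Take a batch $y$ of $N_0\sim\mathrm{Poisson}(c'M)$ reads. For each message, compute the posterior odds against it,
\begin{equation} \label{eq:odds}
\Lambda(m,y)=\frac{\sum_{m'\ne m}Q_{m'}(y)}{Q_m(y)} .
\end{equation}
If some $m$ has $\Lambda(m,y)\le e^{-\gamma n}$, output it. Otherwise, discard the batch and repeat.
\end{itemize}
The main task is to show that one batch usually suffices. Let $\ell_m(y_j)=1+P_m(y_j)/\mu(y_j)$, extended to batches as a product. Define
\begin{equation}
\Gamma(m,y)=\log\frac{\ell_m(y)}{\sum_{m'\ne m}\ell_{m'}(y)} .
\end{equation}
An \emph{ideal batch} is one whose off-target reads have the single-read law $\mu$ in place of $J$.

\begin{lemma} \label{lem:margin}
For the random codebook before deletion and an ideal batch $Y$ from message $m$, we have $\Gamma(m,Y)\ge(\gamma+\epsilon)n$ w.h.p.
\end{lemma}
\begin{proof}
\emph{Step 1: A fractional moment.} Let $s=1/\rho$. If $\rho=1$, put $\theta\equiv1$. Otherwise, put $u(y)=\frac{f(y)}{M\mu(y)}$ and $\theta(y)=\min\{1,u(y)^{s-1}\}$. In the latter case $P_{m'}(y)/\mu(y)=ku(y)$ for an integer $k\ge0$, and $(1+ku)^s\le1+k\min\{u,u^s\}$. So in both cases $\ell_{m'}^s\le1+\theta P_{m'}/\mu$ for each read.

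Expand the product of these bounds over the reads, and group the reads according to the molecule of $m'$ that they use. Averaging over the codeword of $m'\ne m$, which is independent of $Y$, gives
\begin{equation} \label{eq:Xi}
\E[\ell_{m'}(Y)^s\,|\,Y]\le\Xi:=\sum_{\F}\prod_{S\in\F}e^{h(S)},\qquad e^{h(S)}:=M\mu(Y_S)\prod_{j\in S}\frac{\theta(Y_j)}{M\mu(Y_j)} .
\end{equation}
Here $\F$ ranges over all groupings of the whole batch. By Markov's inequality and $\sum\ell_{m'}\le(\sum\ell_{m'}^s)^\rho$, w.h.p.
\begin{equation} \label{eq:others}
\log\sum_{m'\ne m}\ell_{m'}(Y)\le\rho Rn+\rho\log\Xi+o(n).
\end{equation}

\emph{Step 2: Weights.} Call the reads of one molecule a \emph{cluster}, and regard each off-target read as the only read of an extra molecule drawn from $P$. Within a cluster with reads $1,\dots,K$, write $r(S)=\sum_{j\in S}r_j$, and define successively
\begin{equation}
r_j=\Big[\max_{j\in S\subseteq[j]}\big\{h(S)-r(S\setminus\{j\})\big\}\Big]^+ .
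\end{equation}
Then $\delta(S):=r(S)-h(S)\ge0$ for every nonempty subset $S$ of the cluster. Each $j$ with $r_j>0$ lies in a set with $\delta=0$. Off-target reads have $r_j=0$.

If $S\cap T\ne\emptyset$, then \eqref{eq:super} and $\delta(S\cap T)\ge0$ give $\delta(S\cup T)\le\delta(S)+\delta(T)+t'$. Start with one set satisfying $\delta=0$ for each $j$ with $r_j>0$, and merge intersecting sets until they are disjoint. This takes at most $K$ merges, and yields a grouping $\F$ of the cluster with
\begin{equation} \label{eq:merge}
\sum_jr_j\le\sum_{S\in\F}h(S)+Kt'.
\end{equation}
Next, write $h(S)=\sum_{j\in S}(\imath_j-\log M+\log\theta(Y_j))-(\imath(S)-\log M)$. Each term of the sum is at most $sv_j$, and also at most $\imath_j-\log M$. We claim that
\begin{equation}
h(S)\le s\sum_{j\in S}v_j-v(S)+t .
\end{equation}
If $\imath(S)\ge\log M$, use the first bound for every $j$. Otherwise, use the second bound for one $j$, together with \eqref{eq:mono}. Combining the claim with \eqref{eq:merge}, each cluster satisfies
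\begin{equation} \label{eq:cluster}
\sum_j(v_j-\rho r_j)\ge A(\F)+\rho B(\F)-\rho K(t+t')\ge G_\rho-\rho K(t+t').
\end{equation}

\emph{Step 3: Groups that cross clusters.} Since $r_j\ge0$, we have
\begin{equation}
\log\Xi\le\sum_jr_j+\sum_{S\ne\emptyset}e^{h(S)-r(S)},
\end{equation}
with sums over the whole batch. If $S$ meets exactly $k$ clusters, in parts $S_1,\dots,S_k$, then
\begin{equation}
e^{h(S)-r(S)}\le e^{h(S)-\sum_ah(S_a)}=M^{1-k}\frac{\mu(Y_S)}{\prod_a\mu(Y_{S_a})}.
\end{equation}
Given the partition into clusters, the $Y_{S_a}$ are independent with laws $\mu$, so the last ratio has mean at most one. Let $\Sigma$ be the sum of $2^{\text{size}}$ over the clusters, which is $O(M)$ w.h.p.\ by the law of large numbers. The conditional mean of $\sum_Se^{h(S)-r(S)}$ is then at most $\sum_{k\ge1}M^{1-k}\Sigma^k/k!=O(M)$. Hence $\log\Xi\le\sum_jr_j+o(n)$ w.h.p.

Finally, $\log\ell_m(Y_j)\ge v_j$ for on-target reads, and $\log\ell_m(Y_j)\ge0$ for the others. By \eqref{eq:others}, \eqref{eq:cluster}, and Lemma \ref{lem:basic}(iii), w.h.p.\ $\Gamma(m,Y)+\rho Rn+o(n)$ is at least a sum of $M$ independent copies of $G_\rho$. That sum has variance $O(ML^2)=o(n^2)$, so \eqref{eq:choice} completes the proof.
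\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
Since $P(x)\ge|\X|^{-2L}$ on its support, Chebyshev's inequality and a union bound show that the empirical distribution of all molecules in the codebook is at most $(1+o(1))P$ w.h.p. We can therefore fix a codebook with this property in which, for all but a fraction $o(1)$ of the messages, the event in Lemma \ref{lem:margin} has probability $1-o(1)$. Delete the exceptional messages. This can only increase $\Gamma$, and it leaves a rate-$R$ code with $J\le(1+o(1))\mu$.

In particular, $J$ and $\mu$ are within total variation distance $o(1)$. A real batch can thus be coupled with an ideal one so that they differ in $o(M)$ reads w.h.p. Each factor $\ell_{m'}(y_j)$ lies in $[1,1+|\X|^{2L}]$, so the two values of $\Gamma$ differ by $o(n)$.

For each read, $Q_{m'}\le2\mu\ell_{m'}$. Also, $\mu\ell_m/Q_m$ has mean at most $2$ under $Q_m$. Hence a real batch satisfies $-\log\Lambda(m,Y)\ge\Gamma(m,Y)-O(M)\ge\gamma n$ w.h.p. So each batch ends the procedure with probability $1-o(1)$, uniformly in $m$. By Wald's identity, $\E[N]\le(1+o(1))c'M\le cM$.

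The probability that a single batch produces a wrong output, averaged over $m$ and conditioned on $N_0$, is
\begin{equation}
\frac1{|\M|}\sum_{y:\,\text{stop}}\ \sum_{m\ne\hat m(y)}Q_m(y)\le\frac{e^{-\gamma n}}{|\M|}\sum_{y:\,\text{stop}}Q_{\hat m(y)}(y)\le e^{-\gamma n}.
\end{equation}
Therefore $P_e\le(1+o(1))e^{-\gamma n}$, as required. Since $N_0\le cM$ w.h.p., using only the first batch also gives $P_e\to0$ with a fixed number of reads.
\end{proof}

\section{Converse Proofs} \label{sec:conv}

This section is organized as follows.
\begin{itemize}
\item Section \ref{sec:further} reduces both converses to lower bounds on the posterior odds.
\item Section \ref{sec:pf_conv} derives Theorem \ref{thm:conv} from two lemmas, which are proved in Sections \ref{sec:pf_group} and \ref{sec:pf_comp}.
\item Sections \ref{sec:pf_single} and \ref{sec:pf_dmc} prove Proposition \ref{prop:single} and Theorem \ref{thm:dmc}.
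\end{itemize}

\subsection{Further Notation and Definitions} \label{sec:further}

Fix any sequence of rate-$R$ codes and decoders with $\E[N]\le cM$. Fix a small $\epsilon>0$, and put $c'=c+\epsilon$. Let $Y$ consist of the first $N_0$ reads, where $N_0\sim\mathrm{Poisson}(c'M)$ is independent of everything else. Given $m$, the clusters of the $M$ molecules are independent, with sizes $K_i\sim\mathrm{Poisson}(\lambda')$ for $\lambda'=(1-p)c'$. Note that $N_0\le2c'M$ w.h.p.

\begin{lemma} \label{lem:odds}
If $\gamma\ge0$ and $\Lambda(m,Y)\ge e^{-\gamma n}$ w.h.p., then $P_e\ge\frac12\big(1-\frac c{c'}-o(1)\big)e^{-\gamma n}$.
\end{lemma}
\begin{proof}
Let $\psi(m|y)$ be the probability that the decoder stops within the finite string $y$ and outputs $m$. Counting only the errors made by time $N_0$,
\begin{equation}
P_e\ge\E_{N_0}\Big[\frac1{|\M|}\sum_{m,y}\psi(m|y)\sum_{m'\ne m}Q_{m'}(y)\Big]\ge\E[\psi(m|Y)\Lambda(m,Y)]\ge e^{-\gamma n}\big(\E[\psi(m|Y)]-o(1)\big).
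\end{equation}
By Markov's inequality, $\E[\psi(m|Y)]\ge\p(N\le N_0)-P_e\ge1-c/c'-o(1)-P_e$. Rearranging gives the claim.
\end{proof}

\begin{lemma} \label{lem:count}
Let $Z$ have law $F_m$ given $m$, and let $\nu$ be a measure of total mass $e^{O(M)}$. The probability that both $F_m(Z)\le e^{(R-\epsilon/2)n}\nu(Z)$ and $F_m(Z)>\max_{m'\ne m}F_{m'}(Z)$ hold is at most $e^{-\epsilon n/2+O(M)}$.
\end{lemma}
\begin{proof}
For each $z$, at most one message satisfies the second condition. The probability is thus at most $|\M|^{-1}\sum_ze^{(R-\epsilon/2)n}\nu(z)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv} (Converse for All Sequencing Channels)} \label{sec:pf_conv}

Let $P$ be the law of $x_{m,i}$ for uniform $(m,i)$. We use it to define $\mu$, $\imath$, and $v$, so that $\mu=J$ on single reads. Call a grouping of the on-target reads \emph{pure} if each group lies within one cluster. Define $A(\F)$ and $B(\F)$ as in \eqref{eq:AB}, with $A$ summing over the ungrouped on-target reads. Constants in $O(\epsilon)$ depend only on $c$, $R$, and $|\X|$.

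\begin{lemma} \label{lem:group}
For small enough $\epsilon$, w.h.p.\ there is a pure grouping $\F$ with $B(\F)\le(R-\epsilon)n$ and $A(\F)\le(\EU(R)+O(\epsilon))n$. If $R>C$, it can be chosen to cover all on-target reads.
\end{lemma}

\begin{lemma} \label{lem:comp}
W.h.p., every pure grouping $\F$ with $B(\F)\le(R-\epsilon)n$ satisfies
\begin{equation}
\Lambda(m,Y)\ge p^{N_0}e^{-A(\F)-o(n)},
\end{equation}
and if such a grouping covers all on-target reads, then $\Lambda(m,Y)\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
If $\log\frac1p=o(\log M)$, then $p^{N_0}=e^{-o(n)}$ w.h.p. Lemmas \ref{lem:group}, \ref{lem:comp}, and \ref{lem:odds} give $E(R)\le\EU(R)+O(\epsilon)$, and we let $\epsilon\to0$. If $R>C$, then Lemma \ref{lem:odds} applies with $\gamma=0$ for any $p$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:group} (Choice of Grouping)} \label{sec:pf_group}

Let $\Phi(\rho)$ be the sum of $G_\rho$ over the $M$ clusters. Equivalently, it is the minimum of $A+\rho B$ over pure groupings. Put $\rho_{\max}=\lceil2c\log|\X|/R\rceil$. We first show that for each fixed $\rho\le\rho_{\max}$, w.h.p.
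\begin{equation} \label{eq:Phi}
\Phi(\rho)\le(E_0(\rho)+O(\epsilon))n .
\end{equation}
Let $g^*$ be the supremum of $\E[G_\rho]$ in Definition \ref{def:G} over all molecule distributions, with Poisson mean $\lambda'$. By Lemma \ref{lem:basic}(i), $g^*\le(E_0(\rho)+O(\epsilon))L$ for large $M$.

Suppose that a fraction $a>0$ of the messages have $\E[\Phi(\rho)|m]>Mg^*+\epsilon n$. The law $P'$ of a random molecule of these messages satisfies $P'\le P/a$. Averaging Lemma \ref{lem:basic}(ii) over $X\sim P'$ gives
\begin{equation}
g^*+\epsilon L\le g^*+(1+\rho)\lambda'\log(1/a),
\end{equation}
so $a=o(1)$. Moreover, $\E[\mathrm{Var}(\Phi(\rho)|m)]=O(ML^2)=o(n^2)$ by Lemma \ref{lem:basic}(i). This proves \eqref{eq:Phi}.

Let $\F_0$ be a partition attaining $\Phi(1)$, so that $A(\F_0)=0$. If $B(\F_0)\le(R-\epsilon)n$, we are done. By \eqref{eq:Phi}, this is the case w.h.p.\ when $R>C$ and $\epsilon$ is small.

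Otherwise, take a fixed grid $0=\rho_0<\rho_1<\dots<\rho_{k^*}=\rho_{\max}$ with spacing at most $\epsilon$. For $k\ge1$, let $\F_k$ attain $\Phi(\rho_k)$, and note that $\F_0$ attains $\Phi(0)=0$. For small $\epsilon$, \eqref{eq:Phi} and $E_0\le c\log|\X|$ give $B(\F_{k^*})\le\Phi(\rho_{\max})/\rho_{\max}\le(R-\epsilon)n$. Hence some $k$ satisfies
\begin{equation}
B(\F_{k-1})>(R-\epsilon)n\ge B(\F_k).
\end{equation}
Change $\F_{k-1}$ into $\F_k$ one cluster at a time, and stop at the first grouping $\F$ with $B(\F)\le(R-\epsilon)n$. Each step changes $B$ by at most $\max_iK_i\log\frac1{P(x_{m,i})}$. This is $o(n)$ w.h.p., because the sum of the squares of these terms has mean $O(ML^2)$. Thus $B(\F)\ge(R-\epsilon)n-o(n)$.

On each cluster, $\F$ is optimal for either $\rho_{k-1}$ or $\rho_k$. In both cases the cluster contributes at most its value of $G_{\rho_k}$ to $A+\rho_{k-1}B$. Therefore
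\begin{equation}
A(\F)\le\Phi(\rho_k)-\rho_{k-1}B(\F)\le(E_0(\rho_k)-\rho_kR+O(\epsilon))n\le(\EU(R)+O(\epsilon))n .
\end{equation}

\subsection{Proof of Lemma \ref{lem:comp} (Existence of a Competitor)} \label{sec:pf_comp}

In an arbitrary codeword, a read may be compatible with many molecules. We first show that the likelihood of a read is accounted for by its own molecule together with a short list of others. A \emph{sketch} $\sigma$ is a list of $M_0=\lceil M/L\rceil$ molecules, and $P_\sigma$ is the average of $W(\cdot|x)$ over the list. There are only $|\X|^{LM_0}=e^{O(M)}$ sketches.

\begin{lemma} \label{lem:sketch}
For any channel $W$ and message $m$, there is a sketch $\sigma$ with the following property. If $I$ is uniform on $[M]$ and $Y'\sim W(\cdot|x_{m,I})$, then
\begin{equation}
\xi:=\frac{P_m(Y')}{W(Y'|x_{m,I})/M+P_\sigma(Y')}\quad\text{satisfies}\quad\E[\xi]\le L .
\end{equation}
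\end{lemma}
\begin{proof}
Put $I_0=I$, and form $\sigma$ from independent uniform indices $I_1,\dots,I_{M_0}$. As $M_0\le M$, the denominator of $\xi$ is at least $\frac1M\sum_{a=0}^{M_0}W(Y'|x_{m,I_a})$. With the convention $0/0=0$, exchangeability gives
\begin{equation}
\E[\xi]\le\sum_yMP_m(y)\,\E\bigg[\frac{W(y|x_{m,I_0})}{\sum_{a=0}^{M_0}W(y|x_{m,I_a})}\bigg]\le\frac M{M_0+1}\le L .
\end{equation}
Some realization of $\sigma$ does at least as well as the average.
\end{proof}

Fix such a sketch $\sigma=\sigma(m)$ for each message, and let $b_\sigma=P_\sigma+J$. If read $j$ is on-target with source $x$, let $W_j=W(Y_j|x)$, and otherwise let $W_j=0$. Define $\zeta_j$ by
\begin{equation} \label{eq:zeta}
Q_m(Y_j)=\zeta_j\max\{W_j/M,\ b_\sigma(Y_j)\}.
\end{equation}
For on-target reads, $\zeta_j\le2\xi_j+1$, where $\xi_j$ is the ratio in Lemma \ref{lem:sketch}. For off-target reads, $\zeta_j\le Q_m(Y_j)/J(Y_j)$, which has mean at most one. By Jensen's inequality, $\sum_j[\log\zeta_j]^+$ has mean $O(M\log L)$, and so is $o(n)$ w.h.p. Likewise, $\sum_iK_it_i=o(n)$ w.h.p., where $t_i$ is the variable in \eqref{eq:mono} for cluster $i$. We call read $j$ \emph{identified} if $W_j/M>b_\sigma(Y_j)$.

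For $U\subseteq[N_0]$, define a measure that does not depend on the message:
\begin{equation}
\nu_U(y_U)=\sum_{\sigma}\sum_{\F'}\ \prod_{S\in\F'}\frac{\mu(y_S)}{M^{|S|-1}}\prod_{j\in U\setminus\bigcup\F'}b_\sigma(y_j),
\end{equation}
where $\sigma$ ranges over all sketches and $\F'$ over all groupings of $U$. To bound its mass, build $\F'$ one read at a time. A read is left ungrouped (weight $2$), starts a group (weight $1$), or joins one of at most $N_0$ groups (weight $1/M$ each). When $N_0\le2c'M$, the mass is therefore at most $e^{O(M)}(3+N_0/M)^{N_0}=e^{O(M)}$.

Suppose that $U$ contains all groups of a pure grouping $\F$, and that every identified read in $U$ lies in one of these groups. Consider the term of $\nu_U(Y_U)$ with $\sigma=\sigma(m)$ and with $\F'$ obtained by restricting each $S\in\F$ to its set $S'$ of identified reads. By \eqref{eq:zeta}, the ratio of $Q_m(Y_U)$ to this term is $\prod_{j\in U}\zeta_j\prod_{S'\ne\emptyset}e^{\imath(S')-\log M}$. By \eqref{eq:mono}, $\imath(S')-\log M\le v(S)+t_i$ for a group in cluster $i$. Hence w.h.p., simultaneously for all such $(U,\F)$,
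\begin{equation} \label{eq:info}
Q_m(Y_U)\le e^{B(\F)+o(n)}\nu_U(Y_U).
\end{equation}

Now take $\F$ as in Lemma \ref{lem:comp}. Let $T$ be the set of identified reads that lie in no group, and let $U=[N_0]\setminus T$. Apply Lemma \ref{lem:count} conditionally on $N_0$, with a union bound over the $2^{N_0}$ possible sets $U$. Together with \eqref{eq:info}, it shows that w.h.p.\ there is a message $m'\ne m$ with $Q_{m'}(Y_U)\ge Q_m(Y_U)$.

For $j\in T$, we have $Q_{m'}(Y_j)\ge pJ(Y_j)$, whereas $Q_m(Y_j)=\zeta_jW_j/M\le\zeta_je^{v_j}J(Y_j)$. Therefore
\begin{equation}
\Lambda(m,Y)\ge\frac{Q_{m'}(Y)}{Q_m(Y)}\ge\prod_{j\in T}\frac{p}{\zeta_je^{v_j}}\ge p^{N_0}e^{-A(\F)-o(n)} .
\end{equation}
If $\F$ covers all on-target reads, then $T$ is empty and the product equals one. This proves Lemma \ref{lem:comp}.

\subsection{Proof of Proposition \ref{prop:single} (Memoryless Channels)} \label{sec:pf_single}

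Write $\phi_q(d)=\min\{da_1(q),\rho a_d(q)\}$. Let $P^\circ$ be the uniform mixture of $q^{\otimes L}$ over all types $q$ of length $L$.

Suppose that $x$ has type $q$. Its information density with $d$ reads, computed using $q^{\otimes L}$, is a sum of $L$ independent terms with total mean $LI_d(q)$. Its variance is $O(L)$, uniformly in $q$ and $d$. Indeed, for a letter $a\sim q$, the single-letter density is at most $\log\frac1{q(a)}$, and is below $-u$ with probability at most $e^{-u}$. Using $P^\circ$ in place of $q^{\otimes L}$ adds at most $|\X|\log(L+1)$. Taking either the empty grouping or a single group, we obtain, uniformly in $x$ and $d$,
\begin{equation} \label{eq:type}
\E[G^{P^\circ}_\rho\,|\,X=x,K=d]\le L\phi_q(d)+d\cdot o(L).
\end{equation}
Now let $X\sim P$ for any $P$, and let $\mu^\circ$ be the measure defined by $P^\circ$. Each ratio $\mu^\circ(Y_S)/\mu(Y_S)$ has mean at most one, so the positive part of its logarithm has mean at most $\log2$. Hence
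\begin{equation} \label{eq:mismatch}
\E[G^P_\rho]\le\E[G^{P^\circ}_\rho]+\rho\,\E[2^K]\log2 .
\end{equation}
Together with \eqref{eq:type}, this gives the upper bound in \eqref{eq:single}.

For the lower bound, take $P=q^{\otimes L}$, so that $v(S)/L\to a_{|S|}(q)$ in probability. In this limit, a group of size $d$ costs at least $\phi_q(d)$, and an ungrouped read costs $\phi_q(1)$. By Fatou's lemma, it suffices to show that $\phi_q$ is subadditive. This is trivial if $a_1(q)=0$. Otherwise, $\phi_q$ is concave on $d\ge1$, because $I_d(q)$ is. Since $\phi_q(0)=0$ and $\phi_q(2)\le2\phi_q(1)$, it is concave on $d\ge0$, and hence subadditive. This proves the proposition.

\emph{Uniform off-target reads.} Suppose that $\X^L$ is a group and $W$ adds independent noise with an arbitrary law. Then Theorems \ref{thm:ach} and \ref{thm:conv} also hold when $J$ is replaced by the uniform distribution. To see this, take $P$ uniform in both proofs, so that $\mu=J$ on single reads. By symmetry, $\E[G_\rho|X=x]$ does not depend on $x$, so there are no exceptional messages in the proof of \eqref{eq:Phi}. The argument for \eqref{eq:mismatch}, with the uniform distribution in place of $P^\circ$, shows that this $P$ is optimal up to $O(1)$.

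\subsection{Proof of Theorem \ref{thm:dmc} (Converse Without Off-Target Reads)} \label{sec:pf_dmc}

The lower bound is Theorem \ref{thm:ach}. For the upper bound, we have $Q_m=P_m$, and a competitor can no longer dismiss whole reads. We therefore hide a small random set of letters, and find competitors that explain the rest. Summing over the choice of hidden set then recovers, to first order, the likelihood that they lose on the hidden letters.

We use $P^\circ$ to define $\mu$, $v$, and $\nu_U$. The proof of \eqref{eq:info} remains valid, because the bound on $\E[Kt|X]$ in Lemma \ref{lem:basic}(iii) holds for each molecule. With $\rho=1$ and $K\sim\mathrm{Poisson}(c')$, put
\begin{equation}
g(q)=\E[\phi_q(K)],\quad C'=\max_qg(q),\quad\pi_1=c'e^{-c'},\quad\Delta=C'-R+\epsilon,\quad\tau=e^{c'}\Delta/C' .
\end{equation}
For small $\epsilon$, the assumption on $R$ gives $\Delta>0$ and $c'\tau\log|\X|\le C'$. In particular, $\tau\le1$.

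\emph{Step 1: The hidden letters.} Define $\tilde g(q)=g(q)-\pi_1a_1(q)+\pi_1[(1-\tau)I_1(q)-1/\beta]^+$. We claim that for all $q$,
\begin{equation} \label{eq:two}
\tilde g(q)\le R-\epsilon,\qquad\tilde g(q)+\pi_1\tau I_1(q)\le C' .
\end{equation}
Since $g\le c'a_1$, we have $\tilde g\le g-\pi_1\tau a_1\le(1-\tau e^{-c'})g\le C'-\Delta$, which is the first bound. If $(1-\tau)I_1\ge1/\beta$, the left side of the second bound equals $g(q)$. Otherwise, $a_1\le\tau I_1$ and $\tilde g\le(c'-\pi_1)a_1$, so the left side is at most $c'\tau\log|\X|\le C'$.

Let $q_i$ be the type of $x_{m,i}$, and let $k=k(m)$ be the least integer in $\{0,\dots,M\}$ with
\begin{equation} \label{eq:k}
\sum_{i\le k}\tilde g(q_i)+\sum_{i>k}g(q_i)\le(R-\epsilon)M .
\end{equation}
It exists by \eqref{eq:two}. If $k\ge1$, minimality shows that the left side is at least $(R-\epsilon)M-\log|\X|$. The second bound in \eqref{eq:two} then gives
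\begin{equation} \label{eq:cost}
\sum_{i\le k}\pi_1\tau I_1(q_i)\le\Delta M+\log|\X|,
\end{equation}
which also holds trivially if $k=0$.

Let $T$ be the set of reads that are the only read of some molecule $i\le k$. For such a read $j$, let $\omega_j$ be the output law of $w$ under input law $q_i$. Independently of everything else, mark each letter of every read with probability $\tau$. Let $D$ be the set of marked positions in $T\times[L]$, and let $\bar D=(T\times[L])\setminus D$. Let $Z$ be $Y$ with the letters in $D$ hidden.

Given $N_0\le2c'M$, the tuple $\alpha=(T,(\omega_j)_{j\in T})$ has $e^{O(M\log L)}=e^{o(n)}$ possible values. In Steps 2 and 3, we condition on $N_0$ and the marks, bound a probability for each fixed value of $\alpha$, and take a union bound. For a fixed value, the corresponding $Z$ has law $P_m(z)$ given $m$, namely the marginal of $P_m(y)$.

\emph{Step 2: The message is not singled out by $Z$.} Apply Lemma \ref{lem:sketch} to the channel that outputs the marks and the unmarked letters. This gives a second sketch $\sigma'=\sigma'(m)$ and ratios $\xi_j'$, with $\sum_j[\log\xi_j']^+=o(n)$ w.h.p. For $j\in T$ with source $x$,
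\begin{equation} \label{eq:masked}
P_m(Z_j)\le\xi_j'\,e^{\tilde v_j}\big(\omega_j(Z_j)+P_{\sigma'}(Z_j)\big),\qquad\tilde v_j=\Big[\log\frac{W(Z_j|x)}{M\omega_j(Z_j)}\Big]^+,
\end{equation}
where $\omega_j(Z_j)$ is the product over the visible letters. If $x$ has type $q$, then $\E[\tilde v_j]\le L[(1-\tau)I_1(q)-1/\beta]^++o(L)$. The measure
\begin{equation}
\nu_\alpha(z)=\nu_{T^c}(z_{T^c})\sum_{\sigma'}\prod_{j\in T}\big(\omega_j(z_j)+P_{\sigma'}(z_j)\big)
\end{equation}
has mass $e^{O(M)}$. Apply \eqref{eq:masked} on $T$, and apply \eqref{eq:info} on $T^c$ with a partition attaining $G_1$ in each cluster. This bounds $\log\frac{P_m(Z)}{\nu_\alpha(Z)}$ by $o(n)$ plus one term per molecule.

Given $m$, these terms are independent and of size $O(L)$. By \eqref{eq:type} and \eqref{eq:k}, their total mean is at most $(R-\epsilon)n+o(n)$. So by Chebyshev's inequality and Lemma \ref{lem:count}, w.h.p.\ another message is at least as likely as $m$. In particular,
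\begin{equation} \label{eq:half}
P_m(Z)\le\tfrac12\sum_{m'\in\M}P_{m'}(Z).
\end{equation}

\emph{Step 3: Typical explanations.} An \emph{explanation} $\eta$ consists of a message $m'$ and, for each $j\in T$, an index $i_j\in[M]$. Let $F_\eta=M^{-|T|}P_{m'}(Y_{T^c})$. For $H\subseteq T\times[L]$, let $W_\eta(H)$ be the likelihood under $w$ of the letters of $Y$ in $H$, assuming that read $j$ comes from $x_{m',i_j}$. Define $V_\eta(H)$ in the same way using the channels $(1-\tau)w+\tau\omega_j$, and define $\omega(H)$ using the laws $\omega_j$. We omit $H$ when $H=T\times[L]$. Summing over the explanations with message $m'$,
\begin{equation}
P_{m'}(Z)=\sum F_\eta W_\eta(\bar D),\qquad P_{m'}(Y)=\sum F_\eta W_\eta .
\end{equation}
Call $\eta$ \emph{typical} if $V_\eta(\bar D)\le e^{\epsilon n}W_\eta(\bar D)$. For fixed $\alpha$, the sum of $F_\eta V_\eta(\bar D)$ over all $\eta$ and all values of $Z$ is $|\M|$. Hence the corresponding sum of $F_\eta W_\eta(\bar D)$ over atypical pairs is at most $e^{-\epsilon n}|\M|$.

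The law of $Z$ is $|\M|^{-1}\sum_{m'}P_{m'}$. So the probability that atypical explanations carry more than a quarter of $\sum_{m'}P_{m'}(Z)$ is at most $4e^{-\epsilon n}$. Combining this with \eqref{eq:half}, w.h.p.
\begin{equation} \label{eq:quarter}
\sum_{\eta\text{ typical},\ m'\ne m}F_\eta W_\eta(\bar D)\ge\tfrac14P_m(Z).
\end{equation}

\emph{Step 4: The cost of the hidden letters.} Let $W_*(D)$ be the likelihood of the hidden letters under their true source molecules. Given $m$, the sources, the marks, and $Z$, these letters have law $W_*$, and $P_m(Y)/P_m(Z)$ is another probability distribution on them. By Markov's inequality, $P_m(Y)/P_m(Z)\le e^{M}W_*(D)$ w.h.p.

Given $m$, the variable $\log\frac{W_*(D)}{\omega(D)}$ has mean $L\sum_{i\le k}\pi_1\tau I_1(q_i)$ and variance $O(ML^2)$. Similarly, $|D|$ has mean at most $\pi_1\tau n$ and variance $O(ML^2)$. By \eqref{eq:cost}, w.h.p.
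\begin{equation} \label{eq:hidden}
P_m(Z)\,\omega(D)\ge e^{-(\Delta+\epsilon)n}P_m(Y),\qquad|D|\le d_0:=(\pi_1\tau+\epsilon)n .
\end{equation}

\emph{Step 5: Averaging over the hidden set.} Fix $m$, the sources, and $Y$. Outside an event of probability $o(1)$, both \eqref{eq:quarter} and \eqref{eq:hidden} hold with probability at least $\frac12$ over $D$. For every $\eta$, expanding the product gives
\begin{equation}
V_\eta=\E_D[\omega(D)W_\eta(\bar D)].
\end{equation}
Each letter contributes a factor of at most $1+\tau\kappa$ to $V_\eta/W_\eta$. Thus, if $\eta$ is typical for at least one $D$ with $|D|\le d_0$, then $V_\eta\le e^{\epsilon n+\tau\kappa d_0}W_\eta$. It follows that for every $\eta$,
\begin{equation}
W_\eta\ge e^{-\epsilon n-\tau\kappa d_0}\,\E_D\big[\mathbf 1\{\eta\text{ typical},\ |D|\le d_0\}\,\omega(D)W_\eta(\bar D)\big].
\end{equation}
Multiply by $F_\eta$, which does not depend on $D$, and sum over the explanations with $m'\ne m$. By \eqref{eq:quarter} and \eqref{eq:hidden}, w.h.p.
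\begin{equation}
\Lambda(m,Y)\ge\tfrac18\exp\big(-n\,[\Delta+2\epsilon+\kappa\tau(\pi_1\tau+\epsilon)]\big).
\end{equation}
Apply Lemma \ref{lem:odds} and let $\epsilon\to0$. Then $\Delta\to C-R$ and $\kappa\pi_1\tau^2\to\kappa ce^c(1-R/C)^2$, which proves Theorem \ref{thm:dmc}.

\section{Conclusion}

We have characterized the high-rate reliability of DNA storage with a variable number of reads, over all codes and decoders. With off-target reads at any rate $M^{-o(1)}$ bounded away from one, the exponent equals $C-R$ on $[(1-e^{-\lambda})C,C]$ for every sequencing channel, and it is known at all positive rates for erasure-type channels. Without off-target reads, the same law holds up to a quadratic term for memoryless channels with positive transition probabilities.

Several questions remain open. For channels that are not erasure-type, our bounds do not meet below $\Rcr$. When $p=0$, we have not determined the quadratic term in Theorem \ref{thm:dmc}, and we have no matching converse for insertions and deletions. It would also be useful to attain these exponents with efficient decoding.

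\end{document}
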